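# The empirical process under optional stopping: exit times from convex acceptance regions

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*** An experimenter who receives independent observations one at a time may recompute a goodness-of-fit statistic after each of them, and stop as soon as it exceeds its tabulated critical value. The sample size, $T$ say, is then a random variable (r.v.). Pyke (15) proved that a random sample size $N_t$ with $N_t/t\to1$ in probability does not alter the weak limit of the empirical process. The r.v. $T$ lies at the other extreme. It is finite even when the hypothesis is true (Anscombe (1), Chung (6)). It is also the worst case: if testing begins at the $m$th observation, then $P[T\le n]$ is the largest probability of rejection attainable by any random sample size between $m$ and $n$.

For tests based on a real sum the tail of $T$ is well understood. Breiman (5) showed, assuming a third moment, that the first passage time over a square-root boundary has a power tail. Greenwood and Perkins (10) obtained regular variation and a conditioned limit theorem under a finite variance; see (7) for recent work. In finite dimensions, Denisov and Wachtel (8) found the tail of the exit time from a cone. We know of no such result for statistics based on the empirical distribution function (d.f.), or for any walk with an infinite-dimensional Gaussian limit. An invariance principle does not give one, since the event $[T>n]$ has vanishing probability and depends on the whole sequence of observations.

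In this paper we obtain the tail of $T$, and the weak limit of the stopped process, for a convex Lipschitz statistic of a sum obeying the central limit theorem in a Banach space. The acceptance region must be bounded, or else the summands must have a moment of a specified order. A non-degeneracy condition is also needed, which holds whenever $m$ is large. The tail is then regularly varying, and it is asymptotic to a pure power if the Gaussian approximation has a summable rate. In particular, for large $m$,
$$P[T>n]\sim \text{const}\cdot n^{-\theta}$$
for the tests of Kolmogorov, Smirnov, Cramér–von Mises and Anderson–Darling, and for the weighted metrics mentioned at the end of (15). For Kolmogorov's test at the customary levels one may take $m=1$.

As in (5), $\theta$ is the principal eigenvalue of a killed Ornstein–Uhlenbeck process. In infinite dimensions the transition laws of this process are singular with respect to its stationary law, and typically to one another. The usual Harnack and minorization arguments are therefore unavailable, and an eigenfunction in $L^2$ says nothing about the points which the empirical process visits. We use instead the log-concavity of the survival probability *as a function of the boundary*. It shows that an exponentially decaying displacement of the boundary costs only a bounded factor, however long the time interval. The use of log-concavity for killed diffusions goes back to Brascamp and Lieb (4), and the comparison of two starting points driven by the same noise is familiar from asymptotic coupling (12).

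**2. *The main theorem.*** Let $B$ be a Banach space whose norm is the supremum of the absolute values of countably many linear functionals, and give $B$ the $\sigma$-field which these generate. Examples are separable Banach spaces, $D[0,1]$ with the uniform norm, and the bounded functions on a countable class. Let $\xi_1,\xi_2,\ldots$ be independent and identically distributed in $B$. For a fixed vector $S_0$, set
$$S_n=S_0+\xi_1+\cdots+\xi_n,\qquad W_n=n^{-1/2}S_n .$$

Let $\gamma$ be a centred Gaussian measure whose support is a separable closed subspace $B_0$, and let $Z$ be Brownian motion in $B_0$ with $Z(1)$ of law $\gamma$. Let $\rho_n$ be the infimum of those $\epsilon>0$ for which the $\xi_i$ and $Z$ can be coupled so that
$$P\Big[\sup_{0\le t\le n}\|S_{[t]}-S_0-Z(t)\|>\epsilon n^{1/2}\Big]\le\epsilon. \tag{2·1}$$
We assume throughout that
$$\rho_n\to0. \tag{2·2}$$
By Dudley and Philipp (9), this is equivalent to the weak convergence of $W_n$ to $\gamma$. Thus it holds for every countable Donsker class. Weak convergence is meant as in (18); for a separable limit it suffices to test it on bounded measurable Lipschitz functions.

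Condition (2·2) implies $P[\|\xi_1\|>t]=O(t^{-2})$. Hoffmann-Jørgensen's inequality ((14), Proposition 6.8) then gives
$$\sup_n E\Big(n^{-1/2}\max_{k\le n}\|S_k-S_0\|\Big)^p<\infty \tag{2·3}$$
for all $0<p<2$, and for each $p\ge2$ with $E\|\xi_1\|^p<\infty$.

Let $q$ be a measurable convex function on $B$ with $|q(x)-q(y)|\le\|x-y\|$. Fix $c$, put $K=\{x:q(x)\le c\}$, and assume
$$\inf_{B_0}q<c,\qquad \gamma(K)<1. \tag{2·4}$$
For critical values $c_n\to c$, define
$$T=T_m=\min\{n\ge m: q(W_n)>c_n\}.$$

The limiting process is
$$X^x_t=e^{-t/2}\{x+Z(e^t-1)\}\qquad(x\in B,\ t\ge0),$$
for which $X_t^x-X_t^y=e^{-t/2}(x-y)$. We write $X$ when the starting point is random and independent of $Z$. If $X_0$ has law $\gamma$, then $X$ is stationary and reversible. Set
$$Q_tf(x)=E[f(X_t^x);\ X_s^x\in K\text{ for }0\le s\le t],\qquad \langle f,g\rangle=\int fg\,d\gamma .$$

Three known facts will be used.

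(a) If $\Lambda,\Lambda_1,\ldots,\Lambda_k$ are closed convex sets and $\Lambda\supset\sum t_i\Lambda_i$, where $t_i\ge0$ and $\sum t_i=1$, then a Gaussian measure satisfies $P[\Lambda]\ge\prod P[\Lambda_i]^{t_i}$ (Borell (3)). In particular, the d.f. of a continuous convex functional of a Gaussian path is log-concave. It is therefore continuous to the right of any point at which it is positive.

(b) A centred Gaussian measure has as support the closure of its Cameron–Martin space (2). Hence the support of $X^0$ on $[0,t]$ consists of all continuous $B_0$-valued paths starting at $0$. The analogous statement holds for the bridge of $X$.

(c) The unkilled semigroup of $X$ is positivity improving on $L^2(\gamma)$, and at $t=1$ it is a contraction from $L^2(\gamma)$ to $L^3(\gamma)$ ((17), Theorems I.16 and I.17).

**LEMMA 2·1.** *There exist $\theta\in(0,\infty)$ and a unit vector $\phi\in L^2(\gamma)$, positive a.e. on $K$ and zero off $K$, such that $Q_t\phi=e^{-\theta t}\phi$ and*
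$$e^{\theta t}Q_tf\to\langle f,\phi\rangle\phi\quad\text{in }L^2(\gamma)\qquad(f\in L^2(\gamma)).$$
*Moreover $Q_tf>0$ a.e. on $K$ if $t>0$ and $f\ge0$ does not vanish a.e. on $K$.*

*Proof.* By reversibility the $Q_t$ form a semigroup of self-adjoint contractions. By (a) and (2·4), $\gamma[q=c]=0$. Suppose $x,y\in B_0$ and $q(x),q(y)<c$. By (b), the bridge from $x$ to $y$ has positive probability of staying so close to the segment joining them that it remains in $K$. Together with (c), this proves the last assertion.

The next argument is due to Gross (11). Let $\lambda=\|Q_1\|>0$, and choose unit vectors $f_j\ge0$ with $\langle f_j,Q_1f_j\rangle\to\lambda$. Then $\|Q_1f_j-\lambda f_j\|_2\to0$. Since $\|Q_1f_j\|_3\le1$, Hölder's inequality gives $\liminf\|Q_1f_j\|_1\ge\lambda^4$. A weak limit point of $\{f_j\}$ is thus a non-zero eigenfunction.

Because $Q_1$ is positivity improving on $K$, the eigenvalue $\lambda$ is simple and has an a.e. positive eigenfunction $\phi$ ((16), Theorem XIII.43). Since $Q_1=Q_{1/2}^2$ is non-negative definite, $\lambda^{-k}Q_k$ converges strongly to the projection on $\phi$. Each $Q_t$ commutes with $Q_1$, so $Q_t\phi=\lambda^t\phi$, and the convergence extends to real $t$. Finally, if $\lambda=1$, then $\phi$ would be invariant under the unkilled semigroup. It would then be constant, contrary to $\gamma(K)<1$. Put $\theta=-\log\lambda$. ∎

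Our last assumption is that one of the following holds:
$$K\text{ is bounded};\qquad\text{or}\qquad E\|\xi_1\|^p<\infty\text{ for some }p>2\theta. \tag{2·5}$$
Put $\kappa=1$ in the first case and $\kappa=1-2\theta/p$ in the second. When $\theta<1$, (2·5) is automatic. Write
$$\epsilon_n=\sup_{j\ge n}\{\rho_j+|c_j-c|+j^{-1/2}\}.$$

Call a bounded measurable set *inner* if the supremum of $q$ on it is less than $c$. Call $m$ *admissible* if, for some inner set $I$, one has $P[T_m>n,\ W_n\in I]>0$ for infinitely many $n$. This condition is necessary for part (ii) below. It excludes, for instance, a test which is certain to reject at once.

**THEOREM 2·1.** *Assume (2·2), (2·4) and (2·5). Then all sufficiently large $m$ are admissible, and for every admissible $m$ the following hold.*

(i) *$P[T>n]=n^{-\theta}\ell(n)$, where $\ell$ is slowly varying.*

(ii) *Conditionally on $[T>n]$, as $n\to\infty$,*
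$$(W_n,\ T/n,\ W_T)\ \xrightarrow{w}\ (X_0,\ e^\tau,\ X_\tau).$$
*Here $X_0$ has law $\pi=\phi\gamma/\langle1,\phi\rangle$ and $\tau=\inf\{t:X_t\notin K\}$. The r.v. $\tau$ is exponential with mean $1/\theta$ and is independent of $X_\tau$.*

(iii) *If $\sum\epsilon_n^\kappa/n<\infty$, then $\ell(n)$ tends to a finite positive limit. In this case, moreover,*
$$P[T_m>n]\sim\langle1,\phi\rangle^2(m/n)^\theta\qquad\text{as }m\to\infty\text{ and }n/m\to\infty .$$

The proof occupies §§3 and 4. We first apply the theorem to the empirical process $W_n(u)=n^{1/2}[F_n(u)-u]$ of a uniform sample.

**COROLLARY 2·1.** *Let $q(x)$ be any one of*
$$\sup|x|,\qquad \sup x,\qquad \Big(\int x^2du\Big)^{1/2},\qquad \Big(\int\frac{x^2\,du}{u(1-u)}\Big)^{1/2},\qquad \sup\frac{|x(u)|}{[u(1-u)]^a}\quad(0<a<\tfrac12).$$
*Let $c>0$ and $c_n=c+O(n^{-b})$ for some $b>0$. Then all the conclusions of Theorem 2·1 hold, including those of* (iii), *with weak convergence in the uniform metric. For the first two statistics, with $c_n=c>2/\sqrt3$, every $m\ge1$ is admissible.*

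*Proof.* For $0\le a<\frac12$, let $B$ consist of the right-continuous functions on $(0,1)$ for which $\|x\|=\sup|x(u)|/[u(1-u)]^a$ is finite. Then $\|\xi_1\|$ has all moments of order less than $1/a$.

Komlós, Major and Tusnády (13) construct a Kiefer process $Z$ whose uniform distance from $S_{[t]}$, over $t\le n$, is $O(\log^2n)$ outside an event of probability $O(1/n)$. On $n^{-1/2}\le u\le1-n^{-1/2}$ the weighted distance is therefore $O(n^{1/4}\log^2n)$.

For $v\le\frac12$, Doob's inequality applied to the martingale $W_n(u)/(1-u)$ gives $E\sup_{u\le v}|W_n(u)|\le Cv^{1/2}$. Summing over dyadic intervals,
$$E\sup_{u\le v}|W_n(u)|u^{-a}\le Cv^{1/2-a}.$$
The same holds near $u=1$, and for the Brownian bridge. Take $v=n^{-1/2}$ and apply Doob's inequality in the sample size. It follows that $\rho_n$ is bounded by a negative power of $n$.

For the first three statistics take $a=0$. For the fourth take $a>0$ with $a<\min(\frac12,\frac1{2\theta})$, noting that $\theta$ does not depend on the choice of norm. For the fifth, $K$ is bounded. In each case $q$ is convex and, after multiplication by a constant, satisfies the Lipschitz condition. Conditions (2·4) and (2·5) hold, so the theorem applies.

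For the last assertion consider the van der Corput sequence $0,\frac12,\frac14,\frac34,\ldots$. Let $s$ be the number of ones in the binary expansion of $k$. The first $k$ terms split into $s$ blocks, and a block of length $2^j$ has one point in each dyadic interval of length $2^{-j}$. For this sequence, therefore,
$$\sup|W_k|\le s\,k^{-1/2}\le s(2^s-1)^{-1/2}\le2/\sqrt3 .$$
Now $\sup|W_k|$ is continuous in the observations. So, for $2/\sqrt3<c'<c$ and every $n$, the event $[\max_{k\le n}\sup|W_k|\le c']$ has positive probability. ∎

**3. *The killed process started at an arbitrary point.*** Fix $z\in B_0$ and $\delta>0$ with $q(z)=c-18\delta$, and let $\Delta=\{x:\|x-z\|\le\delta\}$. Put
$$w(x)=(1+\|x\|)^\beta,$$
where $\beta=2\theta+1$ if $K$ is bounded, and $2\theta<\beta<p$ otherwise. The letter $C$ denotes constants which may change from line to line. Define
$$G_r(x,a)=P[q(X_t^x)\le c+ae^{-t/2}\text{ for }0\le t\le r].$$

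**LEMMA 3·1.** *For all $r\ge0$,*
$$G_r(x,-\delta)\ge C^{-1}e^{-\theta r}\quad(x\in\Delta),\qquad G_r(x,\delta)\le Ce^{-\theta r}e^{C\|x\|}\quad(x\in B).$$

*Proof.* Let $X$ be stationary, and put
$$J_r(a)=P[X_0\in\Delta,\ q(X_t)\le c+ae^{-t/2}\text{ for }0\le t\le r].$$
We first show that
$$J_r(-3\delta)\ge C^{-1}e^{-\theta r}. \tag{3·1}$$
It suffices to take $r$ to be a positive integer. For $0\le k<r$, let $\Lambda_k$ be the set of paths which start in $\Delta$, stay in $K$ on $[0,r]$, and satisfy $q\le c-9\delta$ on $[k,k+1]$. Let $Q'$ denote $Q_1$ with $c$ replaced by $c-9\delta$. With $j=r-k-1$,
$$e^{\theta(r-1)}P[\Lambda_k]=\big\langle e^{\theta k}Q_k1_\Delta,\ Q'(e^{\theta j}Q_j1)\big\rangle .$$
Apply Lemma 2·1 at both levels. The right side extends to a continuous, strictly positive function of $(k,j)$ on the compact set $\{0,1,\ldots,\infty\}^2$. Hence $P[\Lambda_k]\ge C^{-1}e^{-\theta r}$, uniformly in $k$ and $r$.

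Take $t_k=e^{-k/2}/\sum_{i<r}e^{-i/2}$, so that $t_k\ge\frac13e^{-k/2}$. By convexity, a path in $\sum t_k\Lambda_k$ starts in $\Delta$ and satisfies
$$q\le c-9\delta t_k\le c-3\delta e^{-t/2}\qquad(k\le t\le k+1).$$
Thus (3·1) follows from (a).

By Lemma 2·1, $J_r(0)\le Ce^{-\theta r}$. Since $\log J_r$ is concave, this and (3·1) give
$$J_r(a)\le J_r(0)\{J_r(0)/J_r(-3\delta)\}^{a/(3\delta)}\le Ce^{-\theta r}e^{Ca}\qquad(a\ge0).$$
Finally, $X_t^x=X_t+e^{-t/2}(x-X_0)$ is independent of $X_0$. Therefore
$$J_r(a-\|x-z\|-\delta)\le\gamma(\Delta)\,G_r(x,a)\le J_r(a+\|x-z\|+\delta),$$
and both assertions follow. ∎

For $r\ge\log2$, define
$$M(x,r)=\max_{\log2\le t\le r}e^{t/2}\{q(X_t^x)-c\}.$$
The initial interval is omitted because $x$ may be on or near the boundary of $K$.

**LEMMA 3·2.** *For all $x\in B$,*
$$P[M(x,r)\le\delta]\le Ce^{-\theta r}(1+\|x\|)^{2\theta},\qquad Q_r1(x)\le Ce^{-\theta r}(1+\|x\|)^{2\theta}, \tag{3·2}$$
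*the second inequality holding for all $r\ge0$. If $q(x)\le c+\delta$ and $0<\epsilon\le\frac12\delta$, then*
$$P[\,|M(x,r)|\le\epsilon\,]\le C\epsilon\,e^{-\theta r}w(x). \tag{3·3}$$
*Also, $e^{\theta r}Q_r1(x)$ is bounded away from zero for $r\ge0$ and $x$ in any inner set.*

*Proof.* Let $s=2\log(2+\|x\|)$. If $r\le s$, (3·2) is trivial. Otherwise the Markov property and Lemma 3·1 bound the first probability by
$$E\,G_{r-s}(X_s^x,\delta)\le Ce^{-\theta(r-s)}E\exp(C\|X_s^x\|).$$
The last expectation is bounded, since $e^{-s/2}\|x\|\le1$ and Gaussian norms have all exponential moments. The first inequality of (3·2) follows, and it implies the second.

Let $y_t=e^{-t/2}x+(1-e^{-t/2})z$. We claim that for each $h>0$ there is $b>0$, independent of $x$, such that
$$P[\,\|X_t^x-y_t\|\le h\text{ for }0\le t\le k\,]\ge b^k\qquad(k=1,2,\ldots). \tag{3·4}$$
Indeed, $D_t=X_t^x-y_t$ does not depend on $x$. For integral $j$ and $0\le u\le1$ it satisfies
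$$D_{j+u}=e^{-u/2}D_j+D^{(j)}_u,$$
where the $D^{(j)}$ are independent copies of $D$ on $[0,1]$. By (b), each has positive probability of being bounded by $h/4$. If the first $k$ are so bounded, then $\|D_t\|\le h$ on $[0,k]$. This proves (3·4).

Suppose that $q(x)\le c+\delta$. Convexity gives $q(y_t)\le c-4\delta$ for $t\ge\log2$. Let $k$ be the least positive integer with $e^{-k/2}\|x-z\|\le\frac12\delta$, so that $k\le C\log(2+\|x\|)$. On the event in (3·4), with $h=\frac12\delta$, one has $q(X_t^x)\le c-\delta$ on $[\log2,k]$ and $X_k^x\in\Delta$. Lemma 3·1, applied from time $k$, now yields
$$P[M(x,r)\le-\delta]\ge C^{-1}(2+\|x\|)^{-C}e^{-\theta r}. \tag{3·5}$$
If $x$ ranges over an inner set, then $y_t$ ranges over an inner set for all $t\ge0$. The same argument, with a smaller $h$, proves the last assertion of the lemma.

Let $H$ be the d.f. of $M(x,r)$, which is log-concave by (a). For $0<\epsilon\le\delta$,
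$$H(\epsilon)-H(-\epsilon)\le H(\epsilon)\log\frac{H(\epsilon)}{H(-\epsilon)}\le\frac{2\epsilon}{\delta}H(\delta)\log\frac{H(\delta)}{H(-\delta)} .$$
By (3·2) and (3·5), the last logarithm is at most $C\log(2+\|x\|)$, *uniformly in $r$*. Since $\beta>2\theta$, (3·3) follows. ∎

**LEMMA 3·3.** *There is a version of $\phi$, defined at every point of $B$, such that for every bounded measurable Lipschitz $f$,*
$$\sup_{x\in B}\big|e^{\theta r}Q_rf(x)-\langle f,\phi\rangle\phi(x)\big|\big/w(x)\to0\qquad(r\to\infty). \tag{3·6}$$
*This version satisfies $0\le\phi(x)\le C(1+\|x\|)^{2\theta}$ and $Q_t\phi=e^{-\theta t}\phi$ everywhere. It is bounded away from zero on inner sets.*

*Proof.* Let $x$ range over a bounded set; constants may depend on this set and on $f$. Let $E'$ denote expectation for the stationary process $X$ conditioned on $[X_0\in\Delta]$, and drive $X^x$ by the same noise. Then $\|X_t-X_t^x\|\le Ce^{-t/2}$. Write $\chi_s$ for the indicator that $X^x$ stays in $K$ on $[0,s]$.

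For large $s$ and $r\ge s$, we compare $Q_rf(x)$ with $E'[\chi_sQ_{r-s}f(X_s)]$. The latter is obtained from the former by replacing $X^x$ by $X$ on $[s,r]$. The two indicators of survival on $[s,r]$ can differ only if
$$\Big|\max_{s\le t\le r}e^{t/2}\{q(X_t^x)-c\}\Big|\le C .$$
Apply the Markov property at $s'=s-\log2$, and then (3·3). The probability that this happens and that $\chi_s=1$ is at most
$$Ce^{-s/2}e^{-\theta(r-s)}E[\chi_{s'}w(X^x_{s'})].$$
All moments of $w(X^x_{s'})$ are bounded in $s'$. By Hölder's inequality and (3·2), the last expectation is therefore at most $Ce^{-\theta s+s/4}$. The change in the argument of $f$ contributes at most $Ce^{-r/2}Q_r1(x)$. Consequently
$$\big|e^{\theta r}Q_rf(x)-e^{\theta r}E'[\chi_sQ_{r-s}f(X_s)]\big|\le Ce^{-s/4}.$$

Under $E'$ the law of $X_s$ has a bounded density with respect to $\gamma$. Put $\phi_s(x)=e^{\theta s}E'[\chi_s\phi(X_s)]$. Lemma 2·1 now shows that
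$$\limsup_{r\to\infty}\ \sup_x\big|e^{\theta r}Q_rf(x)-\langle f,\phi\rangle\phi_s(x)\big|\le Ce^{-s/4}.$$
Taking $f=1$, we see that $\phi_s$ converges uniformly on bounded sets. By Lemma 2·1 its limit is a version of $\phi$. Thus (3·6) holds on bounded sets, and (3·2) extends it to $B$ because $\beta>2\theta$. The remaining assertions follow from Lemma 3·2 and dominated convergence. ∎

**4. *Proof of the theorem.*** For $n\ge m$ set
$$\nu_n(f)=E[f(W_n);\ T>n],\qquad \eta(n)=\epsilon_n^\kappa+n^{-(\beta-2\theta)/2}.$$
The function $\eta$ decreases to zero. It will be convenient to allow $W_m$ to have any law with $\nu_m(w)<\infty$, independently of the later summands. Unless otherwise stated, constants depend neither on this law nor on $m$. If $K$ is bounded then, by convexity, so is every set $\{q\le c'\}$; in that case $\nu_n(w)\le C\nu_n(1)$.

The following lemma replaces one block of summands by Gaussian increments. Its error is relative to the probability of survival, both before and after the block.

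**LEMMA 4·1.** *Let $f$ be measurable, with bound and Lipschitz constant at most $1$. Let $l\ge m$ exceed a suitable constant, let $2l\le n\le4l$, and put $t=\log(n/2l)$. Then for all $r\ge0$,*
$$|\nu_n(Q_rf)-\nu_{2l}(Q_{t+r}f)|\le C\eta(l)\,e^{-\theta r}\nu_l(w). \tag{4·1}$$
*For $r=0$ this remains true with $\nu_n(f)$ in place of $\nu_n(Q_0f)$.*

*Proof.* Condition on $[T>l]$ and on $W_l=x$. For large $l$ we have $q(x)\le c+\delta$. Write $\epsilon=\epsilon_l$.

Apply (2·1) independently to the blocks $(l,2l]$ and $(2l,n]$, and continue the Brownian motion beyond time $n$ with fresh increments. This gives a Brownian motion $Z(u)$, $u\ge l$, with $Z(l)=0$. Its increments after $2l$ are independent of the first block, and its increments after $n$ are independent of both. With probability at least $1-4\epsilon$,
$$\|S_{[u]}-S_l-Z(u)\|\le5\epsilon l^{1/2}\qquad(l\le u\le n). \tag{4·2}$$
Put
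$$\zeta=l^{-1/2}\sup_{l\le u\le n}\{\|S_{[u]}-S_l\|+\|Z(u)\|\},$$
and let $\Gamma$ be the event that (4·2) holds and $\zeta\le l^{1/2}$. By (2·3) with $p=1$, $P[\Gamma^c]\le C\epsilon$.

For $u=le^s\ge2l$, define three paths:
$$Y^0_s=u^{-1/2}\{S_l+Z(u)\},\qquad Y^1_s=u^{-1/2}\{S_{2l}+Z(u)-Z(2l)\},$$
$$Y^2_s=W_{[u]}\quad(u\le n),\qquad Y^2_s=u^{-1/2}\{S_n+Z(u)-Z(n)\}\quad(u\ge n).$$
Then $Y^0$ is a copy of $X^x$. Let $s_1=\log2+t+r$, and let $M=M(x,s_1)$ be computed from $Y^0$.

The two terms in (4·1) are the expectations of $1_{[T>2l]}\chi^if(Y^i_{s_1})$, for $i=2$ and $i=1$ respectively. Here $\chi^1$ indicates that $Y^1$ stays in $K$ on $[\log2,s_1]$. The indicator $\chi^2$ requires $q(W_j)\le c_j$ for $2l\le j\le n$, and also that $Y^2$ stay in $K$ on $[\log2+t,s_1]$. The latter requirement is dropped for $\nu_n(f)$.

Suppose first that $\|x\|\le l^{1/2}$. On $\Gamma$,
$$\|Y^i_s-Y^0_s\|\le C\epsilon e^{-s/2}\qquad(s\ge\log2,\ i=1,2),$$
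because replacing $[u]^{-1/2}$ by $u^{-1/2}$ changes $W_{[u]}$ by at most $\|W_{[u]}\|/l\le2\epsilon$. Also $|c_j-c|\le\epsilon$. Hence on $\Gamma$ both indicators equal $1$ if $M<-C\epsilon$, and both vanish if $M>C\epsilon$. The difference of the integrands on $\Gamma$ is thus at most
$$2\cdot1_{[|M|\le C\epsilon]}+C\epsilon\,1_{[M\le0]}.$$
By Lemma 3·2 its expectation is at most $C\epsilon e^{-\theta r}w(x)$, once $l$ is large.

On $\Gamma^c$ we bound the two integrands separately, by conditioning at time $n$ and using (3·2). If $K$ is bounded, the result is at most $Ce^{-\theta r}P[\Gamma^c]$. Otherwise, by Hölder's inequality and (2·3), it is at most
$$Ce^{-\theta r}E[(1+\|x\|+\zeta)^{2\theta};\Gamma^c]\le Ce^{-\theta r}\epsilon^\kappa w(x).$$

The case $\|x\|>l^{1/2}$ arises, for large $l$, only when $K$ is unbounded. The same separate bounds, taken over the whole space, then give
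$$Ce^{-\theta r}(1+\|x\|)^{2\theta}\le Ce^{-\theta r}l^{-(\beta-2\theta)/2}w(x).$$
Integration with respect to $\nu_l$ completes the proof. ∎

*Proof of Theorem 2·1.* Put
$$n_k=2^km,\qquad A_k=2^{k\theta}\nu_{n_k}(w),\qquad b_k=2^{k\theta}\nu_{n_k}(\phi).$$
We shall show that $A_k=O(b_k)$. This prevents the surviving paths from accumulating near the boundary of $K$ or far from the origin.

*Step 1: recursions.* In (4·1) take $f=1$, multiply by $e^{\theta r}$, and let $r\to\infty$. By Lemma 3·3,
$$|b_{k+1}-b_k|\le C_1\eta(n_{k-1})A_{k-1}, \tag{4·3}$$
provided that $k\ge1$ and $n_{k-1}$ is large.

Let $f$ be as in Lemma 4·1, and let $\omega_R(f)$ be the supremum of the left side of (3·6) over $r\ge R\log2$. Thus $\omega_R(f)\to0$. Suppose that $n_k\le n\le n_{k+1}$, that $k\ge R+1$, and that $n_{k-R-1}$ is large. By $R+1$ applications of (4·1), we may replace $\nu_n(f)$ by $\nu_{n_{k-R}}(Q_rf)$, where $r=\log(n/n_{k-R})$. Then (3·6) and (4·3) give
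$$\big|(n/m)^\theta\nu_n(f)-\langle f,\phi\rangle b_k\big|\le\{\omega_R(f)+CR\,\eta(n_{k-R-1})\}\max_{k-R-1\le j<k}A_j. \tag{4·4}$$

Next, there is an integer $L\ge1$ such that
$$A_k\le\tfrac18A_{k-L}+C\,2^{k\theta}\nu_{n_k}(1)\qquad(k\ge L). \tag{4·5}$$
This is trivial for bounded $K$. Otherwise write $W_{n_k}=2^{-L/2}W_{n_{k-L}}+Y$. The r.v. $Y$ is independent of the past at time $n_{k-L}$, and $E\|Y\|^p\le C$ by (2·3). For any $h>1$ one has $\|Y\|^\beta\le h^\beta+h^{\beta-p}\|Y\|^p$. Hence
$$\nu_{n_k}(w)\le C(2^{-L\beta/2}+h^{\beta-p})\,\nu_{n_{k-L}}(w)+Ch^\beta\nu_{n_k}(1),$$
with $C$ independent of $L$ and $h$. Since $2\theta<\beta<p$, (4·5) follows on choosing first $L$ and then $h$ large.

Now insert (4·4), with $f=1$ and $n=n_k$, into (4·5). Fix $R\ge L$ large, and write $\bar A_k=\max_{k-R\le j\le k}A_j$. We obtain constants $C_0$ and $n_*$ such that
$$A_k\le C_0b_k+\tfrac14\bar A_{k-1}\qquad(k\ge R+1,\ n_{k-R-1}\ge n_*). \tag{4·6}$$

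*Step 2: an inequality which persists.* Let $D\ge2C_0$. Choose $n(D)\ge n_*$ so large that $\sigma=2C_1D\,\eta(n(D))$ satisfies $\sigma<1$ and $(1-\sigma)^{R+1}\ge\frac12$. Suppose that for some $j\ge R+1$,
$$n_{j-R}\ge n(D),\qquad b_j>0,\qquad \bar A_j\le Db_j. \tag{4·7}$$
We claim that for all $k\ge j$,
$$A_k\le Db_k,\qquad |b_{k+1}/b_k-1|\le2C_1D\,\eta(n_{k-1}). \tag{4·8}$$
Assume the first inequality up to $k$ and the second up to $k-1$. Then
$$\bar A_k\le D(1-\sigma)^{-R}b_k\le2Db_k,$$
so (4·3) gives the second inequality at $k$. It follows that $\bar A_k\le D(1-\sigma)^{-R-1}b_{k+1}\le2Db_{k+1}$. By (4·6),
$$A_{k+1}\le(C_0+\tfrac12D)b_{k+1}\le Db_{k+1}.$$
This proves (4·8).

Under (4·8) we have $b_{k+1}/b_k\to1$. Use (4·4) with any value of its parameter $R$, let $k\to\infty$, and then let that parameter increase. We conclude that (4·7) implies
$$(n/m)^\theta\nu_n(f)/b_k\to\langle f,\phi\rangle\qquad(n_k\le n\le n_{k+1},\ k\to\infty). \tag{4·9}$$
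With $f=1$ this gives (i). For general $f$ it shows that the conditional law of $W_n$, given $[T>n]$, converges weakly to $\pi$.

*Step 3: verification of (4·7).* Fix an inner set $I$ and a constant $C_2$, and suppose that
$$\nu_m(w)\le C_2,\qquad \nu_m(I)\ge1/C_2. \tag{4·10}$$
In this paragraph constants may depend on $I$ and $C_2$. By (2·3), or by the boundedness of $K$, the numbers $A_0,\ldots,A_{R+1}$ are bounded.

Let $h>0$ be small and $m$ large. By (3·4) and (2·2), the walk started at $W_m=x\in I$ satisfies $\|W_i-y_{\log(i/m)}\|\le h$ for $m\le i\le2m$ with probability bounded below. On this event $T>2m$, and $W_{2m}$ lies in a fixed inner set. By Lemma 3·3, $b_1$ is bounded away from zero. By (4·3), so is $b_{R+1}$. Hence, for all large $m$, (4·7) holds with $j=R+1$ and a value of $D$ depending only on $I$ and $C_2$.

The original walk satisfies (4·10), with $I=\Delta$, for all large $m$. For such $m$ we therefore have (4·9). Since $\pi$ gives positive mass to the interior of $\Delta$, these $m$ are admissible.

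Now let $m$ be any admissible integer. Suppose that (4·7), with $D=4C_0$, fails for all large $j$. Then $C_0b_k\le\frac14\bar A_k$ for all large $k$, and (4·6) gives
$$A_k\le\tfrac14\max(A_k,\bar A_{k-1})+\tfrac14\bar A_{k-1}.$$
Thus $A_k\le\frac12\bar A_{k-1}$. So $A_k$ decays geometrically, and $P[T>n]=O(n^{-\theta-a})$ for some $a>0$.

On the other hand, there are an inner set $I$ and arbitrarily large $m'$ for which $[T>m',\ W_{m'}\in I]$ has positive probability. Conditionally on this event, the walk restarted at $m'$ satisfies (4·10), with $C_2$ independent of $m'$. If $m'$ is large, it survives to time $n$ with probability $n^{-\theta+o(1)}$, by what has just been proved. This is a contradiction. Hence (4·7) holds for every admissible $m$, and (i) is established.

*Step 4: the stopped process.* Given $[T>n]$, the later summands are independent of $W_n$, and $W_n\xrightarrow{w}\pi$. By (2·2), the process $\{W_{[ne^s]}:s\ge0\}$ therefore converges weakly, in the topology of uniform convergence on bounded intervals, to $X$ with initial law $\pi$.

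For the stationary process, (a) shows that $\max_{0\le s\le t}q(X_s)$ has no atom at $c$. The same is true under $\pi$, since $\pi\ll\gamma$. Taking $t$ rational, we see that $\tau$ is a.s. also the first time at which $q(X_s)\ge c$. At a continuous path with this property, the exit time and exit position are continuous under locally uniform changes of the path and of the level. The convergence in (ii) follows.

By self-adjointness, $\int Q_tf\,d\pi=e^{-\theta t}\int f\,d\pi$. The Markov property then shows that $\tau$ is exponential and independent of $X_\tau$.

*Step 5: the constant.* Suppose that $\sum\epsilon_n^\kappa/n<\infty$. Since $\eta$ is decreasing, $\sum_k\eta(2^km)$ is finite and tends to zero as $m\to\infty$. By (4·8), $b_k$ has a finite positive limit. By (4·9), so has $\ell(n)$.

As $m\to\infty$, Step 3 gives (4·8) from $j=R+1$ onwards, with a fixed $D$. Thus $b_{R+1}$ is bounded, and $b_k/b_{R+1}\to1$ uniformly in $k\ge R+1$. By (4·4),
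$$\lim_{k\to\infty}\ \limsup_{m\to\infty}\ \sup_{n\ge2^km}\big|(n/m)^\theta P[T_m>n]-\langle1,\phi\rangle b_{R+1}\big|=0 .$$
For fixed $k$, (2·2) and the absence of atoms noted in Step 4 give
$$P[T_m>2^km]\to\langle1,Q_{k\log2}1\rangle .$$
By Lemma 2·1, $2^{k\theta}\langle1,Q_{k\log2}1\rangle\to\langle1,\phi\rangle^2$ as $k\to\infty$. Hence $b_{R+1}\to\langle1,\phi\rangle$ as $m\to\infty$, and the proof of (iii) is complete. ∎

*Remark 1.* We have no closed formula for $\theta$, but it is easily bounded for Kolmogorov's test. Let $f(x)=(c-\sup|x|)_+$. The Dirichlet form of $X$ is $\frac12\int|\nabla f|^2d\gamma$, the gradient being taken in the Cameron–Martin space. For the Brownian bridge, $|\nabla f|\le\frac12$.

Kill $X$ at rate $L\min\{1,(\sup|x|-c)_+\}$, which vanishes wherever $f$ does not. Apply Jensen's inequality to the spectral measure of $f$, and let $L\to\infty$ in the Feynman–Kac formula. This gives
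$$\langle f,Q_tf\rangle\ge\|f\|_2^2\exp\{-t/(8\|f\|_2^2)\}.$$
The mean of Kolmogorov's distribution is $\mu=(\pi/2)^{1/2}\log2$. Therefore
$$\theta\le\frac1{8\|f\|_2^2}\le\frac1{8(c-\mu)^2}\qquad(c>\mu).$$
In particular $\theta<1$ when $c>1.223$, which includes every nominal level of 10 per cent or less. At these levels the repeated test is certain to reject a true hypothesis, but the expected number of observations which it needs is infinite.

*Remark 2.* The exponent $2\theta$ in (2·5) cannot be lowered. Take $B=\mathbb R$ and $K=(-\infty,c]$. By (c), $e^{-\theta}\le\gamma(K)^{1/6}$, so $\theta>1$ when $c$ is sufficiently negative. If $P[\xi_1<-t]$ is of order $t^{-p}$ with $2<p<2\theta$, a single large first step gives $P[T>n]\ge C^{-1}n^{-p/2}$, and (i) fails.

The case $p=2\theta$ is not settled here, nor do we claim that the summability condition in (iii) is necessary. For cones in finite dimensions the results of (8) reach the critical moment when $2\theta>2$, and they cover many non-convex cones. Convexity is essential to our method.
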